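# A Short Proof and a Correction of the Convergence Theorem for the Extrapolated Smoothing Descent Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short convergence proof for the extrapolated smoothing descent algorithm of Chen, Liu and Wang. The feasible set is compact and convex. The potential is concave, nondecreasing and $C^2$ on $(0,\infty)$. The trial stepsizes are bounded, and they stay away from zero while the smoothing parameter is fixed. Every accumulation point of the iterates that pass the test for reducing this parameter is shown to be an affine-scaled Clarke stationary point. It is a Clarke stationary point if the potential is $C^1$ on $[0,\infty)$. The published theorem asserts the same for the iterates that come one step later. A four-pixel example with iteration-dependent stepsizes shows that this assertion is false. It becomes true after a one-line change in the algorithm.

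**Keywords** Smoothing method, Non-Lipschitz optimization, Projected gradient method, Clarke stationary point

**2000 MR Subject Classification** 65K05, 90C26, 94A08

## 1 Introduction

Concave penalties on the image gradient are used in reconstruction because they preserve edges. With a constraint on the intensities, they lead to problems of the form

$$\min_{u\in\Omega}\ F(u)=r(u)+h(u), \tag{1.1}$$

where $\Omega$ is convex, $h$ is smooth, and $r$ is nonconvex, nonsmooth and possibly non-Lipschitz.

Smoothing methods replace $F$ by a smooth function $F_\eta$ and reduce $\eta$ whenever a stationarity test is passed. Zhang and Chen [12] analyzed a projected gradient method of this kind for locally Lipschitz objectives. The usual passage from $F_\eta$ to Clarke stationarity for $F$ is through gradient consistency (see [3]). For non-Lipschitz objectives, stationarity is restricted to a subspace on which the singular terms vanish (see [4], and [1, 13] for linear constraints). Bian and Chen [2] treated general convex sets by proving a consistency property of generalized directional derivatives.

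Chen, Liu and Wang [5], building on [6, 11], introduced the extrapolated smoothing descent algorithm (ESDA for short). As in the monotone method of Li and Lin [9], each iteration keeps the better of an extrapolated candidate and a gradient point $\bar u_{k+1}$. Let $k_1<k_2<\cdots$ be the iterations at which $\eta$ is reduced. The main result [5, Theorem 3.3] states that the accumulation points of $\{u_{k_l+1}\}$ exist and are (affine-scaled) Clarke stationary. Its proof uses a dual formula for the smoothing, an explicit computation of the Clarke subdifferential, a sum rule for regular functions, gradient consistency, and an auxiliary projection onto the intersection of $\Omega$ with a null space.

The index in that statement needs a correction. The reduction test examines $u_{k_l}$ and $\bar u_{k_l+1}$, and the proof in [5] works with these two points. The next iterate $u_{k_l+1}$ may be far from both. This issue does not arise in [6], where the test is applied to the new iterate. Our results are as follows.

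- We prove all three parts of the theorem for $\{u_{k_l}\}$ and $\{\bar u_{k_l+1}\}$, using none of the five tools listed above (Theorem 3.2). We need only part of the assumptions of [5] on the potential, together with bounds on the trial stepsizes, which the algorithm leaves unspecified. The main observation is that the unbounded terms of $\nabla F_\eta$ have a favorable sign and can be dropped.
- We show that the two stationarity claims are false for $\{u_{k_l+1}\}$ (Proposition 4.1), so the theorem cannot be proved exactly as printed. The printed statement holds after either of two small changes in the selection step (Corollary 3.1).
- For bounded trial stepsizes, we obtain the $O(\varepsilon_{\rm tol}^{-2})$ termination bound of [5] by a direct count (Theorem 3.1).

Several ingredients are borrowed. The descent estimate and the proof that $\eta_k\to0$ are standard (see [3, 5, 12]). The weighted form of the gradient is familiar from reweighted least squares (see [8]). The idea of comparing smoothed gradients with directional derivatives appears in [2].

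Section 2 fixes the setting, Section 3 contains the analysis, and Section 4 gives the counterexample. Section 5 concludes.

## 2 The Problem and the Algorithm

### 2.1 Preliminaries

Throughout, $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, $D$ is its diameter, and $\Pi_\Omega$ is the Euclidean projection onto it. The matrix $d_i\in\mathbb R^{2\times n}$ is the discrete gradient at pixel $i$. Section 3 applies to arbitrary matrices $d_i$.

**Definition 2.1** (see [5, 7]) *For a locally Lipschitz function $G$, put*

$$G^\circ(u;w)=\limsup_{z\to u,\ t\downarrow0}\frac{G(z+tw)-G(z)}{t},\qquad \partial^\circ G(u)=\{g:\langle g,w\rangle\le G^\circ(u;w)\ \ \forall w\in\mathbb R^n\}.$$

*A point $u^*\in\Omega$ is Clarke stationary for $G$ on $\Omega$ if some $g\in\partial^\circ G(u^*)$ satisfies $\langle g,v-u^*\rangle\ge0$ for all $v\in\Omega$.*

Taking $z=u$ shows that the one-sided directional derivative, when it exists, satisfies $G'(u;w)\le G^\circ(u;w)$.

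### 2.2 The problem and basic assumptions

We study (1.1) with

$$r(u)=\sum_{i=1}^n\varphi(\|d_iu\|),\qquad h(u)=\frac\lambda2\|Hu-f\|^2,\qquad\lambda>0. \tag{2.1}$$

**Assumption 2.1** The function $\varphi:[0,\infty)\to[0,\infty)$ satisfies $\varphi(0)=0$. On $(0,\infty)$ it is $C^2$, with $\varphi'\ge0$ and $\varphi''\le0$.

In [5] it is also assumed that $\varphi'(0^+)>0$, that $\varphi''$ is increasing, and that the Lipschitz constants of $\varphi$ and $\varphi'$ on $[\eta/2,\infty)$ are bounded by powers of $\eta$. We do not use these conditions.

For a given $u^*\in\Omega$, define

$$I=\{i:d_iu^*=0\},\qquad N=\{v:d_iv=0\ \ \forall i\in I\},\qquad \Phi(u)=h(u)+\sum_{i\notin I}\varphi(\|d_iu\|).$$

Let the columns of $Z$ be an orthonormal basis of $N$.

**Definition 2.2** (see [5]) *The point $u^*$ is affine-scaled Clarke stationary if some $\zeta\in Z^T\partial^\circ\Phi(u^*)$ satisfies $\langle \zeta,Z^T(v-u^*)\rangle\ge0$ for all $v\in\Omega\cap N$.*

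Since $\Phi$ is $C^1$ near $u^*$, we have $\partial^\circ\Phi(u^*)=\{\nabla\Phi(u^*)\}$. Also, $ZZ^T$ is the identity on $N$. Hence Definition 2.2 is equivalent to

$$\langle\nabla\Phi(u^*),v-u^*\rangle\ge0\qquad\text{for all }v\in\Omega\cap N. \tag{2.2}$$

### 2.3 The algorithm

For $\eta>0$, the smoothing used in [5] (see also [3, 10]) is $F_\eta=r_\eta+h$, where

$$r_\eta(u)=\sum_{i=1}^n\varphi(\kappa_\eta(d_iu)),\qquad \kappa_\eta(y)=\begin{cases}\|y\|,&\|y\|>\eta,\\[2pt] \dfrac{\|y\|^2}{2\eta}+\dfrac\eta2,&\|y\|\le\eta.\end{cases}$$

The value $\kappa_\eta(y)$ is at least $\max\{\|y\|,\eta/2\}$ and is nondecreasing in $\eta$. Thus $F_\eta$ is nonnegative and nondecreasing in $\eta$. The chain rule gives

$$\nabla F_\eta(u)=\nabla h(u)+\sum_{i=1}^n\omega_i\,d_i^Td_iu,\qquad \omega_i=\frac{\varphi'(\kappa_\eta(d_iu))}{\max\{\|d_iu\|,\eta\}}. \tag{2.3}$$

Since $\varphi'$ is nonnegative and nonincreasing,

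$$\omega_i\ge0,\qquad \omega_i\|d_iu\|\le\varphi'(\eta/2). \tag{2.4}$$

For fixed $\eta$, each $\omega_i$ is locally Lipschitz in $u$. Hence $\nabla F_\eta$ has a finite Lipschitz constant $L_\eta$ on $\Omega$.

**Algorithm 1** (ESDA, see [5]) Choose $\rho,\delta,\tau_1\in(0,1)$, $\tau,\eta_0>0$, $\varepsilon_{\rm tol}\ge0$, stepsizes $s_0,s_1,\ldots>0$, and $u_{-1}=u_0\in\Omega$. Set $\theta_0=1$. For $k=0,1,\ldots$, do the following.

**Step 1** (Candidate) Set $\theta_{k+1}=\frac12\big(1+\sqrt{1+4\theta_k^2}\big)$ and $w_{k+1}=u_k+\frac{\theta_k-1}{\theta_{k+1}}(u_k-u_{k-1})$. Take $q_{k+1}=w_{k+1}$ if $w_{k+1}\in\Omega$ and $F_{\eta_k}(w_{k+1})\le F_{\eta_k}(u_k)$. Otherwise take $q_{k+1}=u_k$. Compute

$$z_{k+1}=q_{k+1}-s_0\nabla h(q_{k+1}),\qquad \hat u_{k+1}=\Pi_\Omega\big(z_{k+1}-s_{k+1}\nabla r_{\eta_k}(z_{k+1})\big).$$

**Step 2** (Safeguard) Write $g_k=\nabla F_{\eta_k}(u_k)$. Starting from a trial value $\alpha^0_{k+1}>0$, multiply $\alpha_{k+1}$ by $\rho$ until $\bar u_{k+1}=\Pi_\Omega(u_k-\alpha_{k+1}g_k)$ satisfies

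$$F_{\eta_k}(\bar u_{k+1})\le F_{\eta_k}(u_k)-\delta\|\bar u_{k+1}-u_k\|^2. \tag{2.5}$$

**Step 3** (Selection) Set $u_{k+1}=\hat u_{k+1}$ if $F_{\eta_k}(\hat u_{k+1})\le F_{\eta_k}(\bar u_{k+1})$. Otherwise set $u_{k+1}=\bar u_{k+1}$.

**Step 4** (Reduction) Set $\eta_{k+1}=\tau_1\eta_k$ if

$$\|\bar u_{k+1}-u_k\|<\tau\eta_k\alpha_{k+1}. \tag{2.6}$$

Otherwise set $\eta_{k+1}=\eta_k$.

**Step 5** (Termination) Stop if $\tau\eta_k\alpha_{k+1}<\varepsilon_{\rm tol}$.

We call $k$ a *reduction index* if (2.6) holds, and list these indices as $k_1<k_2<\cdots$.

The trial values are not specified in [5], although its analysis uses lower and upper bounds on the stepsizes (see (3.7) and (3.18) there). We make the convention explicit.

**Assumption 2.2** The trial values $\alpha^0_{k+1}$ are at most a constant $\bar\alpha$. They stay bounded away from zero as long as $\eta_k$ is unchanged.

This allows a constant trial value, or any bounded positive function of $\eta_k$. By Lemma 3.1 below, it also allows starting from the previously accepted stepsize.

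## 3 Convergence and Complexity Analysis

Assumptions 2.1 and 2.2 are in force in this section. From Steps 1 and 3 we use only that $u_{k+1}\in\Omega$ and $F_{\eta_k}(u_{k+1})\le F_{\eta_k}(\bar u_{k+1})$.

The variational inequality for the projection in Step 2 reads

$$\langle g_k,v-\bar u_{k+1}\rangle\ge\alpha_{k+1}^{-1}\langle u_k-\bar u_{k+1},v-\bar u_{k+1}\rangle\qquad\text{for all }v\in\Omega. \tag{3.1}$$

**Lemma 3.1** *The line search ends with $\alpha_{k+1}\ge\min\{\alpha^0_{k+1},\ \rho/(\delta+L_{\eta_k}/2)\}$, and*

$$\delta\sum_k\|\bar u_{k+1}-u_k\|^2\le F_{\eta_0}(u_0). \tag{3.2}$$

**Proof** For any tried stepsize, (3.1) with $v=u_k$ and the Lipschitz continuity of $\nabla F_{\eta_k}$ give

$$F_{\eta_k}(\bar u_{k+1})-F_{\eta_k}(u_k)\le\Big(\frac{L_{\eta_k}}2-\frac1{\alpha_{k+1}}\Big)\|\bar u_{k+1}-u_k\|^2.$$

So every stepsize not exceeding $1/(\delta+L_{\eta_k}/2)$ is accepted, which proves the first claim. Next, $F_{\eta_{k+1}}(u_{k+1})\le F_{\eta_k}(u_{k+1})\le F_{\eta_k}(\bar u_{k+1})$. Combining this with (2.5) and summing over $k$ gives (3.2). $\square$

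We first count the iterations when the tolerance is positive.

**Theorem 3.1** *If $\varepsilon_{\rm tol}>0$, the number of iterations of ESDA is at most*

$$\frac{F_{\eta_0}(u_0)}{\delta\varepsilon_{\rm tol}^2}+\max\Big\{0,\ \frac{\log(\tau\eta_0\bar\alpha/\varepsilon_{\rm tol})}{\log(1/\tau_1)}\Big\}+2.$$

**Proof** Every nonfinal iteration has $\tau\eta_k\alpha_{k+1}\ge\varepsilon_{\rm tol}$. If $k$ is not a reduction index, then $\|\bar u_{k+1}-u_k\|\ge\varepsilon_{\rm tol}$. By (3.2), this happens at most $F_{\eta_0}(u_0)/(\delta\varepsilon_{\rm tol}^2)$ times. If $k=k_l$, then $\tau\eta_0\tau_1^{l-1}\bar\alpha\ge\varepsilon_{\rm tol}$, which bounds $l$. Adding the final iteration gives the result. $\square$

We now prove the main theorem.

**Theorem 3.2** *Run ESDA with $\varepsilon_{\rm tol}=0$ under Assumptions 2.1 and 2.2.*

1. *There are infinitely many reduction indices. Each of $\{u_{k_l}\}$, $\{\bar u_{k_l+1}\}$ and $\{u_{k_l+1}\}$ has an accumulation point in $\Omega$. The first two sequences have the same accumulation points.*
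2. *If $\varphi$ is $C^1$ on $[0,\infty)$, every accumulation point of $\{u_{k_l}\}$ is Clarke stationary for $F$ on $\Omega$.*
3. *Whether or not $\varphi$ is $C^1$ on $[0,\infty)$, every accumulation point of $\{u_{k_l}\}$ is affine-scaled Clarke stationary.*

**Proof** *Part 1.* Suppose there are only finitely many reductions. Then $\eta_k$ is eventually constant, so $\inf_k\alpha_{k+1}>0$ by Lemma 3.1 and Assumption 2.2. Since (2.6) fails for all large $k$, the norms $\|\bar u_{k+1}-u_k\|$ eventually stay away from zero. This contradicts (3.2). Hence there are infinitely many reductions, and $\eta_k\to0$. The other claims follow from the compactness of $\Omega$ and from (3.2).

*Common step for Parts 2 and 3.* Let $u_k\to u^*$ along a subsequence of reduction indices. All limits below are taken along it. For $v\in\Omega$, (3.1) and (2.6) give

$$\langle g_k,v-u_k\rangle=\langle g_k,v-\bar u_{k+1}\rangle+\langle g_k,\bar u_{k+1}-u_k\rangle\ge-\tau\eta_k\big(D+\bar\alpha\|g_k\|\big).$$

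By (2.3) and (2.4), $\|g_k\|\le C(1+\varphi'(\eta_k/2))$ with $C$ independent of $k$. By concavity, $t\varphi'(t)\le\varphi(t)-\varphi(0^+)\to0$ as $t\downarrow0$. Therefore $\eta_k\|g_k\|\to0$, and

$$\liminf\,\langle g_k,v-u_k\rangle\ge0\qquad\text{for all }v\in\Omega. \tag{3.3}$$

Take $I$, $N$ and $\Phi$ at $u^*$. For large $k$ we have $\|d_iu_k\|>\eta_k$ for all $i\notin I$, so these terms are not smoothed. Thus (2.3) becomes

$$g_k=\nabla\Phi(u_k)+\sum_{i\in I}\omega_{i,k}\,d_i^Td_iu_k, \tag{3.4}$$

where $\omega_{i,k}$ is the weight $\omega_i$ at $(u_k,\eta_k)$.

*Part 3.* If $v\in\Omega\cap N$, then $d_iv=0$ for $i\in I$, and (3.4) yields

$$\langle g_k,v-u_k\rangle=\langle\nabla\Phi(u_k),v-u_k\rangle-\sum_{i\in I}\omega_{i,k}\|d_iu_k\|^2\le\langle\nabla\Phi(u_k),v-u_k\rangle. \tag{3.5}$$

Passing to the limit and using (3.3) gives (2.2).

*Part 2.* Now $F$ is locally Lipschitz, and $\omega_{i,k}\|d_iu_k\|\le\varphi'(0)<\infty$ by (2.4). So $\{g_k\}$ is bounded, and we may assume $g_k\to g$. By (3.3), $\langle g,v-u^*\rangle\ge0$ for all $v\in\Omega$. For any $w\in\mathbb R^n$, (3.4) and the Cauchy–Schwarz inequality give

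$$\langle g,w\rangle\le\langle\nabla\Phi(u^*),w\rangle+\varphi'(0)\sum_{i\in I}\|d_iw\|=F'(u^*;w)\le F^\circ(u^*;w).$$

Hence $g\in\partial^\circ F(u^*)$ by Definition 2.1, and $u^*$ is Clarke stationary. $\square$

The conclusions pass to the next iterate whenever that iterate stays close.

**Corollary 3.1** *In the setting of Theorem 3.2, suppose that $u_{k_l+1}\to u^*$ and $u_{k_l+1}-u_{k_l}\to0$ along some subsequence. Then $u^*$ satisfies the conclusions of Parts 2 and 3, under their respective hypotheses. In particular, Parts 2 and 3 hold for $\{u_{k_l+1}\}$ after either of the following changes in Step 3:*

(a) *set $u_{k+1}=\bar u_{k+1}$ whenever (2.6) holds;*

(b) *accept $\hat u_{k+1}$ only if, in addition, $F_{\eta_k}(\hat u_{k+1})\le F_{\eta_k}(u_k)-\delta\|\hat u_{k+1}-u_k\|^2$.*

**Proof** The point $u^*$ is an accumulation point of $\{u_{k_l}\}$, which gives the first claim. Both changes preserve the two properties stated at the start of this section, so Theorem 3.2 still applies. Under (a), $u_{k_l+1}-u_{k_l}\to0$ by (3.2). Under (b), the same follows by summing

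$$\delta\|u_{k+1}-u_k\|^2\le F_{\eta_k}(u_k)-F_{\eta_{k+1}}(u_{k+1}).\qquad\square$$

**Remark 3.1** The proof in [5] starts from a convergent subsequence of $\{u_{k_l+1}\}$ and then uses that $u_{k_l}$ and $\bar u_{k_l+1}$ have the same limit. This is exactly the extra hypothesis of Corollary 3.1. In addition, the argument following [5, (3.36)] discards the product of $\|g_k\|$ and a vanishing projection error, although $\|g_k\|$ has not been shown to be bounded when $\varphi'(0^+)=\infty$. Inequality (3.5) replaces that step.

## 4 A Counterexample

We show that the extra hypothesis of Corollary 3.1 cannot be dropped. Consider a $1\times4$ image with forward differences and the Neumann boundary condition:

$$d_iu=(u^{(i+1)}-u^{(i)},0)^T\quad(i=1,2,3),\qquad d_4=0.$$

Let $H$ be the identity, and take

$$f=(0,-4,0,2)^T,\qquad\lambda=\tfrac12,\qquad\Omega=\{0\}\times[0,1]\times\{0\}\times[0,1],\qquad\varphi(t)=\sqrt{t+\sigma}-\sqrt\sigma,$$

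with $\sigma=10^{-8}$ or $\sigma=0$. Both potentials satisfy all the assumptions of [5] recalled in Section 2.2. The first is $C^1$ on $[0,\infty)$, and the second only on $(0,\infty)$.

In ESDA, take $\eta_0=10^{-2}$, $\tau=1$, $\tau_1=\frac14$, $s_0=2$, $\varepsilon_{\rm tol}=0$ and any $\rho,\delta\in(0,1)$. Use any trial values satisfying Assumption 2.2 with $\bar\alpha=10^{-5}$, for example the constant $10^{-5}$.

**Proposition 4.1** *For either potential, there are $u_0\in\Omega$ and stepsizes $s_{k+1}\in[1,13]$ such that $\{u_{k_l+1}\}$ converges to a point that is not affine-scaled Clarke stationary. For $\sigma=10^{-8}$, this point is not Clarke stationary either.*

**Proof** Write $(x,y)$ for $(0,x,0,y)^T$. Since $\Omega$ is a box, projection onto it involves only these two coordinates. On $\Omega$,

$$F(x,y)=p(x)+\varphi(y)-y+\frac{y^2}4,\qquad p(x)=2\varphi(x)+\frac{(x+4)^2}4+1.$$

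The function $p$ is strictly increasing, and $0<p'(x)\le x^{-1/2}+\frac52<14$ on $[\frac1{121},1]$.

Let $a=(0,1)$, so that $F(a)=\varphi(1)+\frac{17}4$. Then

$$p(0.01)<5.23<F(a)<p(1)-3.$$

Put $c_j=\varphi(4^{-j}\eta_0/2)$. The identity $\varphi(t)=t/(\sqrt{t+\sigma}+\sqrt\sigma)$ for $t>0$ gives $2\varphi(t/4)\le\varphi(t)$, so $2c_{j+1}\le c_j<1$. We can therefore define $x_j\in(0.01,1)$ and $b_j\in\Omega$ by

$$p(x_j)=F(a)+2c_{j+1},\qquad b_j=(x_j,0).$$

Then $b_j\to b=(x^*,0)$, where $p(x^*)=F(a)$ and $x^*>0.01$.

*The candidates.* Since $s_0\lambda=1$, we have $z_{k+1}=f$ for every $q_{k+1}$. Hence

$$\hat u_{k+1}=\Pi_{[0,1]^2}\big(-4+2s_{k+1}\varphi'(4),\ 2-s_{k+1}\varphi'(2)\big),$$

where $\frac15<\varphi'(4)\le\frac14$ and $\frac13<\varphi'(2)\le\frac12$. Choose

$$s_{2j+1}=\frac{4+x_j}{2\varphi'(4)}\in[8,13],\qquad s_{2j+2}=1.$$

Then $\hat u_{2j+1}=b_j$ and $\hat u_{2j+2}=a$.

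Start at $u_0=a$. We show by induction that $u_{2j}=a$ and $\eta_{2j}=4^{-j}\eta_0$.

*Iteration $k=2j$.* The $(x,y)$-components of $g_k$ are $2$ and $\varphi'(1)-\frac12\le0$. Thus $\bar u_{k+1}=a$, and (2.6) holds. Three of the vectors $d_iu$ vanish at $a$, and two vanish at $b_j$. The others have norm larger than $\eta_k$. So

$$F_{\eta_k}(b_j)=F(a)+2c_{j+1}+2c_j\le F(a)+3c_j=F_{\eta_k}(a).$$

Therefore $u_{2j+1}=b_j$ and $\eta_{2j+1}=4^{-j-1}\eta_0$.

*Iteration $k=2j+1$.* The $(x,y)$-components of $g_k$ are $p'(x_j)$ and $-1$. With $\alpha=\alpha_{k+1}\le10^{-5}$, we get

$$\bar u_{k+1}=(x_j-\alpha p'(x_j),\ \alpha),$$

whose first coordinate exceeds $\frac1{121}$. Since $\|\bar u_{k+1}-u_k\|\ge\alpha$, the test (2.6) fails. Moreover,

$$F(\bar u_{k+1})-F(b_j)\ge-14^2\alpha+\varphi(\alpha)-\alpha>0,$$

because $\varphi(\alpha)/\alpha=1/(\sqrt{\alpha+\sigma}+\sqrt\sigma)>200$. Smoothing does not decrease any term of $r$, and it raises the fourth term by $c_{j+1}$. Hence

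$$F_{\eta_k}(\bar u_{k+1})\ge F(\bar u_{k+1})+c_{j+1}>F(a)+3c_{j+1}=F_{\eta_k}(a).$$

So $u_{2j+2}=a$ and $\eta_{2j+2}=4^{-j-1}\eta_0$, which completes the induction.

*The limit.* The reduction indices are exactly the even integers, so $u_{k_l+1}\to b$. At $b$ we have $I=\{3,4\}$. The point $v=0$ belongs to $\Omega\cap N$, and

$$\langle\nabla\Phi(b),v-b\rangle=-x^*p'(x^*)<0.$$

Thus (2.2) fails. Now let $\sigma=10^{-8}$. The function $F-\Phi$ is constant along the direction $-b\in N$, so $F^\circ(b;-b)=-x^*p'(x^*)<0$. Hence $\langle g,v-b\rangle<0$ for every $g\in\partial^\circ F(b)$, and $b$ is not Clarke stationary. $\square$

**Remark 4.1** In this example $u_{k_l}=a$ is stationary, as Theorem 3.2 requires. The stepsizes $s_{k+1}$ vary with $k$, which is allowed in [5]: they are left to the user, and Theorem 3.3 there places no condition on them. We do not decide whether the printed statement holds when $s_{k+1}$ is required to be constant.

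## 5 Conclusion

Under Assumptions 2.1 and 2.2, the accumulation points of the iterates that pass the reduction test in ESDA are affine-scaled Clarke stationary. They are Clarke stationary when the potential is $C^1$ on $[0,\infty)$. The proof rests on the projection inequality, the limit $t\varphi'(t)\to0$, and the sign of the weights in the smoothed gradient. The same conclusions can fail for the iterates one step later. Keeping the gradient point at the reduction iterations restores them.
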